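# Conditional Subgradient Optimization — A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Larsson, Patriksson and Strömberg for minimizing a finite convex function over a closed convex subset of $\Re^n$. The theorem assumes a nonempty and bounded optimal set, bounded conditional subgradients, and positive step lengths that tend to zero and have an infinite sum. It states that the iterates approach the optimal set and that their objective values tend to the optimal value. We read the iteration backwards, which replaces the customary entry argument and two-case trapping argument by one implication and one summation. With an additional geometric step, the same reasoning shows that the bound on the conditional subgradients may be replaced by the condition that step length times subgradient norm tends to zero.

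**Keywords:** *Convex Programming, Subgradient Methods, Conditional Subgradients, Divergent Series Step Lengths.*

## 1 Introduction and motivation

The convergence theory of subgradient methods with divergent series step lengths goes back to Ermol'ev (1966) and Poljak (1967); see also Shor (1985, Chapter 2). Larsson et al. (1996) extended it to the conditional subgradients of Dem'janov and Šomesova (1978). Their main convergence result, Theorem 1, concerns the whole sequence of iterates, and it requires neither a bounded feasible set nor square summable step lengths. Our purpose is to prove that result more simply.

Throughout, $f:\Re^n\to\Re$ is convex, hence continuous, and $X\subseteq\Re^n$ is nonempty, closed and convex. We study the program

[P]
$$f^*=\min_{x\in X}f(x),$$

whose optimal set $X^*$ is assumed to be nonempty; it is closed and convex. For a nonempty, closed and convex set $C$, we write $P_C$ for the Euclidean projection onto $C$ and $d_C$ for the distance to $C$.

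At an iterate $x^t\in X$, the method selects a *conditional subgradient* $\gamma^t$, that is, a vector with

$$f(y)\ge f(x^t)+(\gamma^t)^T(y-x^t),\qquad \forall y\in X. \tag{1}$$

Starting from any $x^0\in X$, it sets

$$x^{t+1}=P_X\left(x^t-\alpha_t\gamma^t\right),\qquad t=0,1,\dots, \tag{2}$$

with step lengths satisfying

$$\alpha_t>0,\qquad \alpha_t\to0,\qquad \sum_{t=0}^\infty\alpha_t=\infty. \tag{3}$$

A run that is stopped because $\gamma^t=0$ has reached $X^*$, and we continue it as a constant sequence. We abbreviate $d_t=d_{X^*}(x^t)$.

The difficulty is that $\{d_t\}$ need not be monotone. The following example shows how we avoid it.

**Example 1** (Reading a step backwards). Let $X=\Re$ and $f(x)=|x|$, and take $\gamma^t=1$ if $x^t\ge0$ and $\gamma^t=-1$ otherwise. Then $d_{t+1}=|d_t-\alpha_t|$. A forward analysis must follow two kinds of steps, since the distance grows when $d_t<\alpha_t/2$ and shrinks when $d_t>\alpha_t/2$. For a step that *ends* far from the optimum there is only one possibility: if $d_{t+1}>\alpha_t$, then $d_t=d_{t+1}+\alpha_t$. A distant iterate thus has a still more distant predecessor. □

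The earlier proofs known to us run forwards. Larsson et al. (1996), extending Ermol'ev's argument, first show by contradiction that the iterates enter a given neighbourhood of $X^*$. They then show, by an induction with two cases, that the iterates remain there. Nedić and Bertsekas (2001), who treat incremental methods, likewise separate the iterates inside and outside a level set, prove that this set is visited infinitely often, and bound the excursions from it. For extensions to inexact subgradients, see Larsson et al. (2003) and Kiwiel (2004), and for manifolds, see Bento et al. (2026).

Looking back from a late iterate is not a new idea in itself. Maingé (2008) uses the most recent index at which a distance increased. Beretta et al. (2026) use last visits to ranges of objective values to bound the final error under a constant step length. The argument below is related to these, but it does not need to select any such indices.

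Section 2 contains the complete proof of the theorem. In Section 3, which that proof does not use, we weaken the hypotheses. Section 4 compares the proof with the forward one.

## 2 Bounded conditional subgradients

### 2.1 Preliminaries

We use the elementary projection property

$$\|P_X(u)-y\|\le\|u-y\|,\qquad u\in\Re^n,\quad y\in X, \tag{4}$$

and the following well-known fact.

**Lemma 1** (Objective gap away from the optimal set)**.** *Let $X^*$ be bounded and $\delta>0$. There is an $\varepsilon>0$ such that $f(x)\ge f^*+\varepsilon$ for all $x\in X$ with $d_{X^*}(x)\ge\delta$.*

**Proof.** The set $S=\{\,y\in X\mid d_{X^*}(y)=\delta\,\}$ is compact (possibly empty) and contains no optimal point, so $f\ge f^*+\varepsilon$ on $S$ for some $\varepsilon>0$. If $x\in X$ and $d_{X^*}(x)\ge\delta$, the segment from $x$ to an optimal point contains some $y\in S$. By convexity, $f(x)\ge f(y)\ge f^*+\varepsilon$. □

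### 2.2 Method analysis

The following is Theorem 1 of Larsson et al. (1996).

**Theorem 1** (Convergence with bounded conditional subgradients)**.** *Apply the method (1)–(3) to* [P]*. If $X^*$ is bounded and $c=\sup_t\|\gamma^t\|$ is finite, then $d_{X^*}(x^t)\to0$ and $f(x^t)\to f^*$.*

**Proof.** With $p=P_{X^*}(x^t)$, the inequality (1) gives

$$0\le f(x^t)-f^*\le(\gamma^t)^T(x^t-p)\le c\,d_t,$$

so it suffices to prove that $d_t\to0$. Together with (4), it also gives

$$d_{t+1}^2\le\|x^t-\alpha_t\gamma^t-p\|^2\le d_t^2-2\alpha_t\left(f(x^t)-f^*\right)+\alpha_t^2c^2. \tag{5}$$

Fix $\delta>0$, take $\varepsilon$ from Lemma 1, and choose $N$ so that $\alpha_tc\le\delta$ and $\alpha_tc^2\le\varepsilon$ for all $t\ge N$.

If $t\ge N$ and $d_{t+1}>2\delta$, then $d_t^2>3\delta^2$ by (5). Hence $f(x^t)-f^*\ge\varepsilon$, and (5) yields

$$d_t^2\ge d_{t+1}^2+\varepsilon\alpha_t. \tag{6}$$

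In particular, $d_t>2\delta$ as well. Consequently, if $d_T>2\delta$ for some $T>N$, then (6) holds successively for $t=T-1,\dots,N$, and summing gives

$$\varepsilon\sum_{t=N}^{T-1}\alpha_t\le d_N^2 .$$

By (3), only finitely many $T$ satisfy this inequality. Since $\delta$ was arbitrary, $d_t\to0$. □

## 3 Unbounded conditional subgradients

### 3.1 Preliminaries

At a boundary point of $X$, conditional subgradients can be arbitrarily long. Larsson et al. (1996) remark that their proof remains valid if the bound on $\|\gamma^t\|$ is replaced by $\alpha_t\|\gamma^t\|^2\to0$. Under (3), that condition implies

$$\alpha_t\|\gamma^t\|\to0, \tag{7}$$

because $(\alpha_t\|\gamma^t\|)^2=\alpha_t\cdot\alpha_t\|\gamma^t\|^2$. We show that (7) is enough.

The additional device is to compare $x^t$ with a small ball of nearly optimal points. It is classical in the analysis of normalized steps with ordinary subgradients (Poljak, 1967, and Shor, 1985, Chapter 2). Let $L$ be the subspace parallel to the affine hull of $X$, and let $B$ be the closed unit ball of $L$.

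**Lemma 2** (Nearly optimal balls)**.** *Let $X^*$ be bounded and $\delta,\varepsilon>0$. There exist a nonempty, compact and convex set $Z$ and a $\rho>0$ such that $Z+\rho B\subseteq X$, $f\le f^*+\varepsilon/2$ on $Z+\rho B$, and $|d_Z-d_{X^*}|\le\delta$ on $\Re^n$.*

**Proof.** A nonempty convex subset of $\Re^n$ has a nonempty relative interior (Rockafellar, 1970, Theorem 6.2). Thus $z+rB\subseteq X$ for some $z$ and some $r>0$. Let $M$ be the maximum of $f$ on $z+rB$. Choose $\lambda\in(0,1)$ so small that $\lambda(M-f^*)\le\varepsilon/2$ and $\lambda\|z-x^*\|\le\delta$ for all $x^*\in X^*$.

Put $Z=(1-\lambda)X^*+\lambda z$ and $\rho=\lambda r$. Then $Z+\rho B=(1-\lambda)X^*+\lambda(z+rB)$, so the first two properties follow from convexity. The third holds because $Z$ is obtained by moving each point of $X^*$ a distance of at most $\delta$. □

### 3.2 Method analysis

**Theorem 2** (Convergence with vanishing steps)**.** *Apply the method (1), (2) to* [P]*, with $\alpha_t>0$ and $\sum_t\alpha_t=\infty$. If $X^*$ is bounded and (7) holds, then $d_{X^*}(x^t)\to0$ and $f(x^t)\to f^*$.*

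**Proof.** Replacing $\gamma^t$ by its orthogonal projection onto $L$ preserves (1) and (7). It also preserves $x^{t+1}$, since it changes $\|y-x^t+\alpha_t\gamma^t\|^2$ by the same amount for every $y\in X$. We may therefore assume that $\gamma^t\in L$.

Fix $\delta>0$, take $\varepsilon$ from Lemma 1, and take $Z$ and $\rho$ from Lemma 2. Write $e_t=d_Z(x^t)$ and $h_t=\alpha_t\|\gamma^t\|$, and choose $N$ so that $h_t\le\min\{\delta,2\rho\}$ for all $t\ge N$.

Let $t\ge N$ and $e_{t+1}>3\delta$. With $p=P_Z(x^t)\in X$, the property (4) gives

$$e_{t+1}\le\|x^t-\alpha_t\gamma^t-p\|\le e_t+h_t. \tag{8}$$

Thus $e_t>2\delta$, so $d_t>\delta$ and $f(x^t)\ge f^*+\varepsilon$. Choose $u\in B$ with $(\gamma^t)^Tu=\|\gamma^t\|$. Then (1), applied to $y=p+\rho u$, yields

$$(\gamma^t)^T(x^t-p)\ge\varepsilon/2+\rho\|\gamma^t\|.$$

Squaring the first inequality of (8), we obtain

$$e_{t+1}^2\le e_t^2-\varepsilon\alpha_t-2\rho h_t+h_t^2\le e_t^2-\varepsilon\alpha_t.$$

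In particular, $e_t>3\delta$. As before, if $T>N$ and $e_T>3\delta$, then $\varepsilon\sum_{t=N}^{T-1}\alpha_t\le e_N^2$, which is possible for only finitely many $T$. Hence $d_T\le4\delta$ for all large $T$, and so $d_t\to0$.

Finally, $f$ is uniformly continuous on the compact set $\{\,x\mid d_{X^*}(x)\le1\,\}$, whence $f(x^t)-f^*=f(x^t)-f(P_{X^*}(x^t))\to0$. □

**Example 2** (Small steps that do not vanish). The limit zero in (7) cannot be replaced by a positive bound. Let $X=[0,1]$, $f(x)=x$, $\alpha_t=1/(t+1)$ and $h\in(0,1]$. Take $\gamma^t=1$ when $x^t>0$ and $\gamma^t=-h/\alpha_t$ when $x^t=0$; both choices satisfy (1). From any positive point, the iterates reach $0$ in finitely many steps and then jump to $h$. Thus $\limsup_t\alpha_t\|\gamma^t\|=\limsup_t d_t=h$. □

## 4 Conclusion and Discussion

The inequality (5) and the content of Lemma 1 are classical, and the forward proofs rely on versions of both. The simplification lies in what comes after them. In the proof of Larsson et al. (1996), three further arguments are needed:

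1. a proof by contradiction that some iterate enters the neighbourhood of $X^*$;
2. an induction, with two cases, showing that all later iterates stay in it;
3. a separate estimate of $\|x^{t+1}-x^t\|$, for the case in which the distance may grow.

In Section 2 these are replaced by the single implication that $d_{t+1}>2\delta$ forces (6). Its conclusion contains its own hypothesis one index earlier, so it can be repeated down to $N$ and summed. Steps that end near $X^*$, which cause the case distinction, are never examined.

No work has been moved into a citation. The original proof invokes Theorem 27.2 of Rockafellar (1970) to control the level sets, whereas Lemma 1 is proved directly. Apart from basic facts on compactness and continuity, the proof of Theorem 1 uses only convexity and the projection property (4).
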